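# When Is Posterior Sampling Private for Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

A draw from a Gibbs posterior is differentially private once the loss is scaled down by its sensitivity. Minami et al. showed that, for convex Lipschitz losses, a concentrated prior can do the same job, so that even the untempered Bayesian posterior can be made $(\varepsilon,\delta)$-differentially private. We determine the models for which this is possible. Assume a compact sample space and a mild coercivity condition. Then priors worth $o(n)$ observations can make the Bayesian posterior private at every level $\varepsilon>0$ if and only if the maximum likelihood fit to every fully supported distribution is unique. For general losses, the condition is a form of convexity that does not depend on the parametrization. When it fails, there is a positive threshold below which no such prior gives privacy. We identify this threshold exactly for finite sample spaces and negligible $\delta$. As applications, we rule out a broad class of finite mixtures, and exhibit a $3\times3$ latent class model that cannot be made private at any fixed temperature.

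## 1 Introduction

Differential privacy requires the output distribution of a procedure to change little when one record is replaced. Bayesian inference is already randomized, and it has long been hoped that a posterior draw could meet this requirement with no added noise [5, 18].

Given a dataset $D=(x_1,\dots,x_n)$, a loss $\ell\ge0$ and a prior $\pi$ on $\Theta$, the *Gibbs posterior* is

$$G_D(\mathrm d\theta)\propto\exp\Big(-\beta\sum_{i=1}^n\ell(\theta,x_i)\Big)\pi(\mathrm d\theta).\tag{1}$$

The Bayesian posterior corresponds to $\beta=1$ and the logarithmic loss.

There are two ways to make (1) private. The first is to lower $\beta$ according to the sensitivity of the loss, as in the exponential mechanism [15, 18]. The second is to concentrate the prior. Minami, Arai, Sato and Nakagawa [16] proved that the second way works for convex Lipschitz losses, even when the sensitivity is infinite. The distinction matters statistically. In a regular model, lowering $\beta$ inflates the asymptotic posterior variance by $1/\beta$, whereas the influence of a prior fades as $n$ grows. We call a model *private for free* if the second way alone reaches every $\varepsilon>0$.

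The known conditions for this are sufficient ones, tied to a parametrization. They leave open whether a better prior would do the same for a mixture or a latent variable model. We prove a precise version of the following statement.

**Claim 1.** For $\delta>0$, the best privacy level that a prior can give to the Gibbs posterior is governed by how far the model is from being convex. For the Bayesian posterior, this level is zero exactly when maximum likelihood has no ties.

The results have four parts (see also Table 1).

- (Necessity of convexity) An accurate private Gibbs posterior forces the model to be approximately convex. This holds for every prior and sample size, with no regularity assumption.
- (Characterization) A model is private for free if and only if every average of its loss functions is dominated by one of them. For the logarithmic loss, this is equivalent to uniqueness of maximum likelihood.
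- (Sharp threshold) For other models, the role of the sensitivity passes to the size of the unavoidable jumps of the risk minimizer. On finite sample spaces this holds with the exact constant.
- (Explicit priors) For a convex statistical model on a finite sample space, an explicit reweighting of the prior gives $\varepsilon\to0$. On typical data it changes the posterior by $o(1)$ in total variation.

Table 1: The best privacy level attainable by choosing the prior. Here $\Delta$ is the sensitivity, while $\kappa$ and $J_*$ are the measures of non-convexity defined in Section 3.2.

| | $\delta$ | Model | Best $\varepsilon$ |
|---|---|---|---|
| Exponential mechanism [15] | $0$ | Any | Of order $\beta\Delta$ |
| Minami et al. [16] | Positive | Convex and Lipschitz in $\theta$ | $0$ |
| Theorem 9(a, b) | Vanishing | Assumption 7 | In $[\beta\kappa,\beta J_*]$; zero iff convex |
| Theorem 9(d) | Negligible | Assumption 7, finite sample space | Exactly $\beta J_*$ |

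### 1.1 Related work

Posterior sampling was proposed as a private mechanism in [5, 18], and its loss of efficiency under tempering was studied in [7, 18]. The guarantee of [16] was made sharp by Gopi, Lee and Liu [9] and extended to general norms in [10]. Geumlek et al. [8] compared tempering with concentrating the prior in exponential families. Recent work gives further sufficient conditions [19], treats Gaussian processes [14], or changes the loss [12]. Dimitrakakis et al. [5] give a necessary condition on a fixed prior when $\delta=0$. We know of no earlier characterization of the models that admit private priors.

Our notion of convexity is due to Fan [6], and $\kappa$ is a one-sided relative of Starr's inner radius [17]. That unique projections force convexity is the classical Bunt–Motzkin phenomenon; see [2] for Bregman divergences. Ties and non-convexity are also known to slow down learning [13] and to destabilize misspecified posteriors [3, 11]. Our upper bounds use the stability of penalized minimizers [4] and the idea of paying for sensitivity only on a small set [1]. What is new here is the equivalence with privacy and the identification of the threshold.

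### 1.2 Notations

We write $\ell_\theta=\ell(\theta,\cdot)$, a function on the sample space $\mathcal X$. Inequalities between functions are pointwise. An *averaged loss* is a finite convex combination $y=\sum_a\lambda_a\ell_{\theta_a}$. The risk under a distribution $P$ is $R_P(\theta)=\int\ell_\theta\,\mathrm dP$, and $R_D$ is the risk under the empirical distribution of $D$. For finite $\mathcal X$ we regard functions as vectors, with Euclidean norm $|\cdot|$.

## 2 Differential privacy with a given prior

This section recalls the definition and the two basic sufficient conditions.

### 2.1 Differential privacy

Two datasets in $\mathcal X^n$ are adjacent if they differ in one entry.

**Definition 2.** The posterior is $(\varepsilon,\delta)$-differentially private on $\mathcal X^n$ if $G_D(E)\le e^\varepsilon G_{D'}(E)+\delta$ for all adjacent $D,D'$ and all measurable $E$.

### 2.2 Two sufficient conditions

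Replacing one record changes the log posterior odds of $\theta$ against $\theta'$ by at most $\beta\,d(\theta,\theta')$, where

$$d(\theta,\theta')=\sup_x(\ell_\theta-\ell_{\theta'})(x)-\inf_x(\ell_\theta-\ell_{\theta'})(x).$$

Diameters refer to $d$ unless stated otherwise. We call $\Delta=\operatorname{diam}\Theta$ the sensitivity.

**Theorem 3** ([15, 18]). For every prior, the posterior is $(\beta\Delta,0)$-differentially private.

**Theorem 4** ([16]). Let $\Theta$ be a Euclidean space and $\beta\le1$. Suppose that each $\ell(\cdot,x)$ is convex and $L$-Lipschitz, and that $-\log\pi$ is twice differentiable and $m_\pi$-strongly convex. Put $\mu=2\beta L/\sqrt{m_\pi}$. Then the posterior is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\,\delta)$-differentially private.

When $\delta=0$, the prior matters essentially only through its support. Indeed, the log density ratio of adjacent posteriors must lie in $[-\varepsilon,\varepsilon]$, so for a continuous loss $\beta\operatorname{diam}(\operatorname{supp}\pi)\le2\varepsilon$. Theorem 4 shows that the case $\delta>0$ is different.

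## 3 Differential privacy with the best prior

We now treat the prior as a free choice. The relevant property of the model is the following.

**Definition 5.** The model is *convex* if for every averaged loss $y$ there is $\theta\in\Theta$ with $\ell_\theta\le y$.

This holds if the losses are convex in some parametrization, or along the geodesics of some metric. For the logarithmic loss, it holds for exponential families with a convex natural parameter set and for convex sets of densities.

### 3.1 Convexity is necessary

The first result is non-asymptotic, and $\Theta$, $\mathcal X$, $\pi$, $\beta$ and $n$ are arbitrary.

**Theorem 6.** Suppose that the posterior is $(\varepsilon,\delta)$-differentially private, and that for every $D$ it gives mass at least $1/2$ to $\{R_D\le\inf R_D+b\}$. Let $F\subset\mathcal X$ be a set of $k$ points with $2k^2\delta<1-e^{-\varepsilon}$. Then for every averaged loss $y$ there is $\theta$ such that

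$$\ell_\theta\le y+b+2\varepsilon/\beta\quad\text{on }F.\tag{2}$$

For example, principal component analysis has $\ell(\theta,x)=1-\langle\theta,x\rangle^2$ on the unit sphere. Let $F$ consist of three coplanar unit vectors at angles $0^\circ,60^\circ,120^\circ$, and let $y$ be the average loss of an orthonormal basis of their plane. Then $y=1/2$ on $F$, while $\max_F\ell_\theta\ge3/4$ for every $\theta$. If $b=1/8$ and $18\delta<1-e^{-\varepsilon}$, then (2) forces $\beta\le16\varepsilon$. Thus no prior improves on the exponential mechanism's $\beta=\varepsilon/2$ by more than a constant factor, at any dimension or sample size.

### 3.2 The privacy threshold

The density ratio of two posteriors depends on $\theta$ only through $\ell_\theta$. From now on we therefore identify $\theta$ with $\ell_\theta$ and give $\Theta$ the supremum norm.

**Assumption 7.** (i) $\mathcal X$ is a compact metric space, and every $\ell_\theta$ is continuous and non-negative.

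(ii) For some finite $\mathcal X_0\subset\mathcal X$, the function $\sum_{x\in\mathcal X_0}\ell(\cdot,x)$ has compact sublevel sets in $\Theta$.

The assumption covers jointly continuous losses on compact parameter spaces, including infinite-dimensional ones. It also covers every closed model on a finite sample space, and logistic regression with covariates in a ball. The sensitivity may be infinite.

A point mass is a private prior for trivial reasons, so we must exclude priors that override the data.

**Definition 8.** A sequence of priors $(\pi_n)$ is *diffuse* if $n^{-1}\log\pi_n(U)\to0$ for every non-empty open $U$. Fix $\beta>0$ and a sequence $\delta_n\to0$ with $\log(1/\delta_n)=o(n)$. The *privacy threshold* $\varepsilon^*\in[0,\infty]$ is the infimum of those $\varepsilon$ for which some diffuse sequence makes the posterior $(\varepsilon,\delta_n)$-differentially private on $\mathcal X^n$ for all large $n$.

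Every fixed prior of full support is diffuse, and remains so after adding $o(n)$ pseudo-observations. Being private for free means that $\varepsilon^*=0$.

We compare $\varepsilon^*$ with three quantities that do not involve privacy. The *convexity gap* is

$$\kappa=\sup_y\ \inf\{\operatorname{diam}(\operatorname{supp}\rho):\ \mathbb E_{\theta\sim\rho}\,\ell_\theta\le y\},\tag{3}$$

where $y$ ranges over averaged losses and $\rho$ over probability measures on $\Theta$. The *largest jump* of the risk minimizer is

$$J=\sup\{\operatorname{diam}(\operatorname{argmin}R_P):\ P\text{ has full support}\}.$$

Finally, a small penalty may break a large jump into smaller ones. A *penalty* is a function $\phi:\Theta\to[0,\infty]$, not identically infinite, with compact sublevel sets. A sequence of penalties *vanishes* if $\inf_U\phi_j\to0$ for every non-empty open $U$. Put

$$J(\phi)=\sup_P\operatorname{diam}\big(\operatorname{argmin}(R_P+\phi)\big),\qquad J_*=\inf_{(\phi_j)\text{ vanishing}}\ \limsup_jJ(\phi_j),$$

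where now $P$ ranges over all distributions on $\mathcal X$.

**Theorem 9.** Under Assumption 7, the following hold.

(a) We have

$$\beta\kappa\le\varepsilon^*\le\beta J_*\le\beta J.$$

Moreover, if $\varepsilon<\beta\kappa$, there is a constant $\delta>0$ such that every diffuse sequence violates $(\varepsilon,\delta)$-differential privacy for all large $n$.

(b) $\varepsilon^*=0$ if and only if the model is convex.

(c) If $\operatorname{argmin}R_P$ is finite and affinely independent for every fully supported $P$, then $\varepsilon^*=\beta J$.

(d) If $\mathcal X$ has $k$ points, then $J_*\le\sqrt{8k}\,\kappa$. If also $\delta_n$ is negligible, meaning that it decays faster than every power of $n$, then $\varepsilon^*=\beta J_*$.

For finite $\mathcal X$, part (b) shows that every model that is private for free is equivalent to one covered by Theorem 4. To see this, put $A(u)=\min_\theta\max_x\{\ell(\theta,x)-u_x\}$ for $u\in\mathbb R^k$. If the model is convex, so is $A$, and $\tilde\ell(u,x)=u_x+A(u)$ is a non-negative, convex, $2$-Lipschitz loss. Every $\tilde\ell_u$ lies above some $\ell_\theta$. Conversely, every $\ell_\theta$ lies above $\tilde\ell_u$ for $u=\ell_\theta$.

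### 3.3 Bayesian posteriors

Let $p_\theta$ be probability densities with respect to a finite measure of full support. Take $\beta=1$ and $\ell_\theta=c-\log p_\theta$, where the constant $c$ makes the loss non-negative.

**Corollary 10.** Under Assumption 7, the following are equivalent.

(i) The Bayesian posterior is private for free.

(ii) The model is convex.

(iii) For every fully supported $P$, at most one density in the model maximizes $\int\log p_\theta\,\mathrm dP$.

Condition (iii) concerns global maxima only, and includes distributions $P$ outside the model.

Consider the wrapped Cauchy densities $p_z(x)=(1-|z|^2)/|x-z|^2$ on the unit circle, and fix $0<r<1$. The model $\{|z|\le r\}$ is convex, because its losses are Busemann functions and hence convex along hyperbolic geodesics. It is therefore private for free, although the loss is not convex in $z$. The smaller model $\{|z|=r\}$ is not private for free, since all its members tie when $P$ is uniform.

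The threshold can also lie strictly between zero and infinity. For Bernoulli distributions with mean in $(0,a]\cup[b,1)$, where $a<b$, the sensitivity is infinite, and Theorem 9(c) gives $\varepsilon^*=\operatorname{logit}b-\operatorname{logit}a$.

### 3.4 Example: Mixture models

Let $W\subset\mathbb R^s$ be compact, and let $w\mapsto q_w$ be a family of continuous densities that is Lipschitz in the supremum norm. Suppose either that all $q_w$ are positive, or that $\mathcal X$ is finite and at least one is positive. Let $r\le\infty$ be the dimension of the affine span of the family. The positive mixtures with at most $N$ components form a model satisfying Assumption 7.

**Proposition 11.** If $N\ge2$ and $N(s+1)\le r$, the $N$-component mixture model is not private for free. If $N>r$, it is.

Gaussian location densities truncated to an interval have $r=\infty$, so no finite $N\ge2$ works. For binomial components with $r$ trials the classification is complete: the model is private for free exactly when $N=1$ or $2N-1\ge r$. In the latter case, Gaussian quadrature shows that it contains all mixtures.

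In some latent variable models, tempering does not help either.

**Proposition 12.** Let $\Theta$ consist of the positive $3\times3$ probability tables that are mixtures of two product distributions. Then $\kappa=\infty$, and hence $\varepsilon^*=\infty$ for every $\beta>0$.

## 4 Approximation arguments

Theorem 9 is asymptotic. For a sample space of $k$ points, we now give an explicit prior with a finite-sample guarantee. Its posterior approximates the one that the analyst started from.

Call a prior $\nu$ *thick*, with exponent $q\ge1$, if

$$\nu\{\theta':\|\ell_{\theta'}-\ell_\theta\|_\infty\le\eta\}\ge\Big(\frac{\eta}{2+\|\ell_\theta\|_\infty}\Big)^q\qquad(\theta\in\Theta,\ 0<\eta\le1).$$

Every model has a thick prior with $q=4k+2$. To obtain one, give weight $2^{-j}$ to the uniform distribution on a $2^{-j}$-net of $\{\|\ell_\theta\|_\infty\le2^j\}$ with at most $4^{jk}$ points. Define

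$$\pi_T(\mathrm d\theta)\propto\exp\Big(-T\sum_{x\in\mathcal X}\ell(\theta,x)^2\Big)\nu(\mathrm d\theta).\tag{4}$$

**Theorem 13.** Let the model be convex and satisfy Assumption 7, and let $\nu$ be thick. For all $n$, $T\ge1$ and $0<\delta\le1/2$, the posterior with prior (4) is $(\varepsilon,\delta)$-differentially private with

$$\varepsilon=4\beta\sqrt{\frac{2q\log(CnT)+\log(1/\delta)}{T}}+\frac{2\beta^2}{T}+2\delta.$$

The constant $C$ depends only on $\beta$, $k$ and $\min_\theta\|\ell_\theta\|_\infty$.

**Proposition 14.** In Theorem 13, take the logarithmic loss, $\beta=1$ and $T=n^{1/4}$. The posterior is then $(O(n^{-1/16}),e^{-n^{1/8}})$-differentially private. Fix $\gamma>0$. Uniformly over datasets in which every symbol has frequency at least $\gamma$, its total variation distance from the posterior with prior $\nu$ is $O(n^{-1/8})$.

No regularity of the parametrization is needed, so the proposition applies to saturated mixtures.

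Because $n$ enters Theorem 13 only through a logarithm, one prior serves for all $n\le1/\delta$. We do not know whether every convex model has a single prior that serves for all $n$ at a fixed $\delta$. We also make no claim about the computational cost of sampling.

## 5 Proofs

Two elementary lemmas connect privacy with the spread of the posterior.

**Lemma 15.** Suppose that for all adjacent $D,D'$ there is a set $A$ of diameter at most $r$ to which both posteriors give mass at least $1-\xi$, where $\xi\le1/2$. Then the posterior is $(\beta r+2\xi,\xi)$-differentially private.

*Proof.* The density of $G_D(\cdot\mid A)$ with respect to $G_{D'}(\cdot\mid A)$ has mean one, and its logarithm varies by at most $\beta r$. Hence it is at most $e^{\beta r}$, and

$$G_D(E)\le\xi+e^{\beta r}(1-\xi)^{-1}G_{D'}(E).\qquad\square$$

**Lemma 16.** Suppose that the posterior is $(\varepsilon,\delta)$-differentially private. Let $D$ contain $t$ copies of $x$, and put $g=\ell(\cdot,x')-\ell(\cdot,x)$. If $G_D(U),G_D(U')\ge p$ and $\inf_Ug-\sup_{U'}g\ge s$, then

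$$p\le p^{-1}e^{-t(\beta s-\varepsilon)}+te^{t\varepsilon}\delta.\tag{5}$$

*Proof.* Obtain $D'$ by replacing the $t$ copies with $x'$. By (1),

$$G_{D'}(U)\le G_{D'}(U)/G_{D'}(U')\le e^{-t\beta s}/p.$$

Applying Definition 2 $t$ times gives $G_D(U)\le e^{t\varepsilon}(G_{D'}(U)+t\delta)$. $\square$

Both lower bounds use the data on which the marginal likelihood is smallest relative to the averaged loss $y$.

*Proof of Theorem 6.* Put $g_\theta=\ell_\theta-y$, and choose $D\in F^n$ to minimize

$$Z_D=\int\exp\Big(-\beta\sum_ig_\theta(x_i)\Big)\pi(\mathrm d\theta).$$

Let $D'$ be obtained by replacing $x_i$ with $x\in F$. Since $Z_{D'}\ge Z_D$,

$$\log\frac{\mathrm dG_D}{\mathrm dG_{D'}}(\theta)\ge\beta\{g_\theta(x)-g_\theta(x_i)\}.$$

Let $E$ be the event that the right side exceeds $2\varepsilon$. Privacy gives $G_D(E)\le e^{-\varepsilon}G_D(E)+\delta$, so $G_D(E)\le\delta/(1-e^{-\varepsilon})$.

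There are at most $k^2$ distinct such events, so their union has mass less than $1/2$. Hence some $\theta$ outside the union has $R_D(\theta)\le\inf R_D+b$. Since $n^{-1}\sum_iy(x_i)\ge\inf R_D$, this $\theta$ satisfies $n^{-1}\sum_ig_\theta(x_i)\le b$. Averaging $g_\theta(x)\le g_\theta(x_i)+2\varepsilon/\beta$ over $i$ proves (2). $\square$

Under Assumption 7, closed bounded subsets of $\Theta$ are compact. We fix a countable base $U_1,U_2,\dots$ of open balls.

*Proof of Theorem 9(a), lower bound.* Suppose that for every $\delta>0$ some diffuse sequence is $(\varepsilon,\delta)$-private for infinitely many $n$. It suffices to show that $\kappa\le\varepsilon/\beta$.

For each $j$, select a sample size $n>j$ and a prior $\pi_n$ that is $(\varepsilon,1/j)$-private and gives mass at least $e^{-n/j}$ to each of $U_1,\dots,U_j$. We choose these sample sizes increasing and work along them. Thus the priors are diffuse and their second privacy parameters tend to zero. Fix an averaged loss $y=\sum_a\lambda_a\ell_{\theta_a}$.

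*Step 1: a posterior whose mean loss is almost below $y$.* Fix a set $F\supset\mathcal X_0$ of $k$ points and $0<\gamma<1/k$. For a distribution $P$ on $F$, put

$$\Phi_n(P)=-\frac1{\beta n}\log\int e^{-\beta n(R_P-\langle P,y\rangle)}\,\mathrm d\pi_n,$$

and define a probability measure $G_{n,P}$ by

$$\frac{\mathrm dG_{n,P}}{\mathrm d\pi_n}=\exp\big(-\beta n\{R_P-\langle P,y\rangle-\Phi_n(P)\}\big).\tag{6}$$

For every $P$, one of the finitely many $\theta_a$ has $R_P(\theta_a)\le\langle P,y\rangle$. Restricting the integral to a small ball around it and using diffuseness gives $\sup_P\Phi_n(P)\le o(1)$.

Let $P_n$ maximize $\Phi_n$ over the distributions whose entries are all at least $\gamma$. Let $m_n\in\mathbb R^F$ be the mean loss vector under $G_{n,P_n}$. The gradient of $\Phi_n$ at $P_n$ is $m_n-y$. Hence every feasible $Q$ satisfies

$$\langle Q,m_n-y\rangle\le\langle P_n,m_n-y\rangle\le\Phi_n(P_n)\le o(1).$$

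The middle inequality follows from (6) and the non-negativity of relative entropy. Taking $Q=\gamma\mathbf 1+(1-k\gamma)e_x$ and using $m_n\ge0$, we obtain

$$(1-k\gamma)\,m_n(x)\le y(x)+k\gamma\|y\|_\infty+o(1)\qquad(x\in F).\tag{7}$$

By (7) and Assumption 7(ii), the measures $G_{n,P_n}$ are tight. Pass to a subsequence converging weakly to a measure $\rho$. Since losses are non-negative, the mean of $\rho$ satisfies (7) without the $o(1)$ term.

*Step 2: privacy confines the support of $\rho$.* Choose $D_n\in F^n$ whose counts differ from $nP_n$ by at most one in each entry. We first check that $\liminf G_{D_n}(U)>0$ for every open ball $U$ with $\rho(U)>0$.

The measure $G_{D_n}$ is $G_{n,P_n}$ reweighted by a factor between $e^{-\beta R_{P_n}/\gamma}$ and $e^{\beta R_{P_n}/\gamma}$. This factor is bounded below on $U$. Put $B=\|y\|_\infty+1$. For large $n$, the density (6) is at most $e^{-\beta n(R_{P_n}-B)}$. Splitting the integral according to whether $R_{P_n}\le B$ shows that the normalizing constant of the reweighting is at most $2e^{\beta B/\gamma}$ once $n\ge1/\gamma$. This proves the assertion.

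Now let $x,x'\in F$ and $g=\ell(\cdot,x')-\ell(\cdot,x)$. Suppose that $g(\theta)-g(\theta')>\varepsilon/\beta$ for some $\theta,\theta'\in\operatorname{supp}\rho$. Small balls around these points satisfy the hypotheses of Lemma 16 with fixed $p>0$ and $s>\varepsilon/\beta$. Any fixed $t$ is allowed, since $D_n$ has at least $\gamma n-1$ copies of $x$. Letting $n\to\infty$ and then $t\to\infty$ contradicts (5). Thus each such $g$ varies by at most $\varepsilon/\beta$ on $\operatorname{supp}\rho$.

*Step 3: exhausting $\mathcal X$.* Apply Steps 1 and 2 to increasing sets $F_j$ with dense union, choosing $\gamma_j$ so that $\gamma_j\,\#F_j\to0$. The resulting measures $\rho_j$ are tight by (7). A weak limit $\rho$ satisfies $\mathbb E_\rho\ell_\theta\le y$ on $\bigcup_jF_j$, and hence on $\mathcal X$ by Fatou's lemma.

Every pair of points in $\operatorname{supp}\rho$ is a limit of pairs in $\operatorname{supp}\rho_j$. Step 2 and continuity give $\operatorname{diam}(\operatorname{supp}\rho)\le\varepsilon/\beta$. Since $y$ was arbitrary, $\kappa\le\varepsilon/\beta$. $\square$

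*Proof of Theorem 9(a), upper bounds.* Fix a penalty $\phi$ and $r>J(\phi)$. Put

$$A_P(a)=\{R_P+\phi\le\min(R_P+\phi)+a\}.$$

For $a\le1$, all these sets lie in one compact sublevel set $K$ of $\phi$.

There is $a\in(0,1]$ such that $\operatorname{diam}A_P(a)\le r$ for all $P$. Otherwise, take distributions $P_i$ and pairs in $A_{P_i}(1/i)$ at distance greater than $r$. Pass to a subsequence along which the pairs converge and $P_i\to P$ weakly. The risks converge uniformly on $K$, and $\phi$ is lower semicontinuous. Both limit points therefore minimize $R_P+\phi$, contradicting $r>J(\phi)$.

The graph of $\phi$ over $K$ is totally bounded, so some finite set $\Gamma$ meets $A_P(a/4)$ for every $P$. Any larger finite set will also do. Let $\pi_n(\theta)\propto e^{-\beta n\phi(\theta)}$ on $\Gamma$. If $D$ has empirical distribution $P$, then

$$G_D\big(\Theta\setminus A_P(a/2)\big)\le\xi_n:=\#\Gamma\,e^{-\beta na/4}.$$

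The risks of adjacent datasets differ by $O(1/n)$ on $K$. Hence, for large $n$, their empirical distributions satisfy $A_{P'}(a/2)\subset A_P(a)$. Also $\xi_n\le\delta_n$ for large $n$. Lemma 15 now gives $(\beta r+2\delta_n,\delta_n)$-privacy.

Apply this construction to each member of a vanishing sequence, with $r=J(\phi_j)+1/j$. For each $i\le j$, include in $\Gamma_j$ a point of $U_i$ with $\phi_j\le\inf_{U_i}\phi_j+1/j$. Each point of $\Gamma_j$ has prior mass at least $e^{-\beta n\phi_j}/\#\Gamma_j$. If $j=j(n)\to\infty$ slowly enough, the privacy bound holds and the priors are diffuse. Therefore $\varepsilon^*\le\beta J_*$.

Finally, let $P_0$ have full support and an atom at each point of $\mathcal X_0$. The penalties $R_{P_0}/j$ vanish, and $R_P+R_{P_0}/j$ is a multiple of the risk of a fully supported distribution. Hence $J_*\le J$. $\square$

*Proof of Theorem 9(b).* Suppose that the model is convex, and take $\phi_j=j^{-1}\int\ell_\theta^2\,\mathrm dP_0$. If $R_P+\phi_j$ had two distinct minimizers, a loss lying below their midpoint would have a strictly smaller value. Thus $J(\phi_j)=0$ and $\varepsilon^*=0$.

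Conversely, $\varepsilon^*=0$ implies $\kappa=0$. Given $y$ and $\eta>0$, take $\rho$ as in (3) with support of diameter at most $\eta$. Fix $x_0$, and choose $\theta$ in the support with $\ell_\theta(x_0)$ at most its mean under $\rho$. For every $\theta'$ in the support,

$$\ell_\theta(x)-\ell_\theta(x_0)\le\ell_{\theta'}(x)-\ell_{\theta'}(x_0)+\eta.$$

Averaging over $\theta'$ gives $\ell_\theta\le y+\eta$. Let $\eta\to0$ and use compactness. $\square$

*Proof of Theorem 9(c).* Let $y$ be the midpoint of two minimizers $\theta,\theta'$ of $R_P$, where $P$ has full support. Suppose that the mean of $\rho$ is at most $y$. Integrating against $P$ shows that $\rho$ is carried by the minimizers and that its mean equals $y$. Affine independence forces $\rho$ to be uniform on $\{\theta,\theta'\}$. Hence $\kappa\ge J$, and part (a) applies. $\square$

*Proof of Theorem 9(d).* We first bound $J_*$. Take $\phi_j=|\ell_\theta|^2/j$, and let $y$ be the midpoint of two minimizers $\theta_1,\theta_2$ of $R_P+\phi_j$. For $s>\kappa$, choose $\rho$ with mean at most $y$ and support of diameter at most $s$.

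Let $\theta_*$ minimize $\sum_x\ell(\cdot,x)$ on this support. Move to $\theta_*$ the mass of every $\theta$ with $\ell_\theta\ge\ell_{\theta_*}$; this does not increase the mean. For every other $\theta$ in the support, $\ell_\theta-\ell_{\theta_*}$ takes both signs, so its supremum norm is at most $s$. The modified measure therefore has $\mathbb E|\ell_\theta|^2\le|y|^2+ks^2$.

The mean of $R_P+\phi_j$ under this measure is at least its minimum, which gives $\frac14|\ell_{\theta_1}-\ell_{\theta_2}|^2\le ks^2$. Since $d(\theta_1,\theta_2)\le\sqrt2\,|\ell_{\theta_1}-\ell_{\theta_2}|$, we obtain $J_*\le\sqrt{8k}\,\kappa$.

For the equality, let $(\pi_n)$ be diffuse and $(\varepsilon,\delta_n)$-private with $\delta_n$ negligible, and fix $s>\varepsilon/\beta$. We turn these priors into vanishing penalties with $J(\phi)\le s$.

Put $\psi=\sum_x\ell(\cdot,x)$ and $b=\min_\theta\|\ell_\theta\|_\infty$, and fix $0<\gamma<1/(2k)$. By diffuseness, $\int e^{-\beta nR_D}\mathrm d\pi_n\ge e^{-\beta n(b+1)}$ for all $D$ when $n$ is large. Hence $G_D(R_D>b+2)\le1/2$. If all frequencies in $D$ are at least $\gamma/2$, it follows that

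$$G_D(K)\ge1/2,\qquad K=\{\psi\le2(b+2)/\gamma\}.\tag{8}$$

Partition $K$ into $O(n^k)$ Borel cells $C_i$, each of diameter at most $1/n$ in the supremum norm. Choose $\theta_i\in C_i$ and define

$$\phi(\theta_i)=\frac{\gamma\psi(\theta_i)-(\beta n)^{-1}\log\pi_n(C_i)}{1-k\gamma},$$

with $\phi=\infty$ elsewhere.

Given a distribution $Q$, choose $D$ with counts within one of $n\{(1-k\gamma)Q+\gamma\mathbf 1\}$. Up to factors bounded independently of $n$, $Q$ and $i$, the masses $G_D(C_i)$ are proportional to

$$\exp\big(-\beta n(1-k\gamma)(R_Q+\phi)(\theta_i)\big).$$

By (8), the cell of every minimizer of $R_Q+\phi$ has mass at least $p=cn^{-k}$.

If two minimizers were at distance greater than $s$, Lemma 16 would apply to their cells with gap $s-4/n$ and $t=\lceil M\log n\rceil$. For a large constant $M$, both terms on the right of (5) are $o(p)$, the second because $\delta_n$ is negligible. This is a contradiction. Thus $J(\phi)\le s$ for large $n$.

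A given ball $U$ lies in $K$ when $\gamma$ is small. Some cell meeting the concentric ball of half the radius has prior mass $e^{-o(n)}$, so $\limsup_n\inf_U\phi\le2\gamma\sup_U\psi$. Taking $\gamma_j\to0$ and then $n_j$ large yields a vanishing sequence. Hence $J_*\le s$. $\square$

*Proof of Corollary 10.* Theorem 9 shows that (i) and (ii) are equivalent, and that (iii) implies (i). Assume (ii), and let $p,p'$ both maximize the likelihood for a fully supported $P$. Some density $\tilde p$ in the model satisfies $\tilde p\ge\sqrt{pp'}$. Optimality, continuity and full support force equality everywhere. Then $\int\sqrt{pp'}=1$, so $p=p'$. $\square$

*Proof of Proposition 11.* If $N>r$, Carathéodory's theorem makes the set of densities convex, and the claim follows.

Now suppose that $N\ge2$ and $m=N(s+1)\le r$, and assume that the model is convex. Choose components $q_0,\dots,q_m$ such that $q_0$ is positive and the differences $v_i=q_i-q_0$ are linearly independent. For $u\in[0,1]^m$ and small $t>0$, put $f_u=q_0+t\sum_iu_iv_i$. The estimates below are uniform in $u$ as $t\to0$.

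The $m$ densities $q_0+mtu_iv_i$ belong to the model, and their geometric mean is $f_u+O(t^2)$. By convexity, the model contains a density $p\ge f_u-O(t^2)$. Both integrate to one, so $\|p-f_u\|_1=O(t^2)$. All mixtures lie in a compact set of continuous functions, so also $\|p-f_u\|_\infty=o(1)$. Consequently,

$$D_{\mathrm{KL}}(f_u,p)\le\int\frac{(f_u-p)^2}{p}=o(t^2).$$

By Corollary 10 and compactness, the maximum likelihood fit $\hat p_u$ to $f_u$ is unique and continuous in $u$. Pinsker's inequality gives $\|\hat p_u-f_u\|_1=o(t)$.

Choose a bounded linear map $\Lambda:L^1\to\mathbb R^m$ with $\Lambda v_i=e_i$. For small $t$, the continuous map $\Psi(u)=\Lambda(\hat p_u-q_0)/t$ satisfies $\|\Psi(u)-u\|_\infty\le1/4$. Brouwer's theorem, applied to $u\mapsto z+u-\Psi(u)$, shows that $\Psi$ attains every $z\in[1/4,3/4]^m$. But the set of model densities is a Lipschitz image of a subset of $\mathbb R^{m-1}$, so its image under $\Lambda$ has Lebesgue measure zero. This is a contradiction. $\square$

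*Proof of Proposition 12.* We first maximize $\sum_i\log p(i,i)$ over the closure of the model, where $p(i,j)=\sum_{c=1}^2w_cu_c(i)v_c(j)$. Let $X$ be uniform on $\{1,2,3\}$. Given $X=i$, let $Z=c$ with probability $w_cu_c(i)v_c(i)/p(i,i)$. In terms of entropy and mutual information,

$$\mathbb E\log p(X,X)=\mathbb E\log\{w_Zu_Z(X)v_Z(X)\}+H(Z\mid X)\le I(X;Z)-2\log3.$$

Equality holds exactly when $w$ is the law of $Z$ and, for $w_c>0$, both $u_c$ and $v_c$ are the law of $X$ given $Z=c$.

The information is convex in the channel, which is a point of $[0,1]^3$. It equals $\log3-\frac23\log2$ at the six non-constant vertices and zero at the other two. At the midpoint of an edge joining two non-constant vertices, it has the smaller value $\frac23\log2$. So only those six vertices maximize it. The maximizing tables are therefore $p^{(1)},p^{(2)},p^{(3)}$, where $p^{(a)}$ puts mass $1/3$ on $(a,a)$ and $1/6$ on each cell whose indices both differ from $a$.

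Suppose that $\kappa<\infty$. Approximate the three tables by positive tables in the model, and let $y_j$ be the average of their losses. Then $y_j(i,i)\to\log6-\frac13\log2$. Choose $\rho_j$ with mean at most $y_j$ and support of diameter at most $\kappa+1$.

A weak limit $\rho$ on the closed set of tables satisfies $\mathbb E_\rho[-\log p(i,i)]\le\log6-\frac13\log2$ for each $i$. Summing over $i$ shows that $\rho$ is carried by the three maximizers. The individual inequalities then give each maximizer mass at least $1/3$. Thus $\operatorname{supp}\rho_j$ contains tables converging to $p^{(1)}$ and tables converging to $p^{(2)}$. Their log ratio diverges at the cell $(2,3)$ and stays bounded on the diagonal, contradicting the bound on the diameter. $\square$

*Proof of Theorem 13.* Put $V_D(\theta)=\beta nR_D(\theta)+T|\ell_\theta|^2$, and let $\hat\theta_D$ minimize it. Comparing $\hat\theta_D$ with a loss below the midpoint of $\ell_\theta$ and $\ell_{\hat\theta_D}$ gives

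$$V_D(\theta)-V_D(\hat\theta_D)\ge\frac T2|\ell_\theta-\ell_{\hat\theta_D}|^2.\tag{9}$$

Adding (9) for two adjacent datasets shows that their minimizers are within Euclidean distance $\sqrt2\beta/T$.

Comparison with a point of smallest supremum norm gives $|\ell_{\hat\theta_D}|=O(\sqrt n)$. Hence $V_D\le\min V_D+1$ on a supremum-norm ball of radius $c/(nT)$ around $\hat\theta_D$. By thickness, this ball has $\nu$-mass at least $e\,(CnT)^{-2q}$ for a suitable $C$. With $u=2q\log(CnT)+\log(1/\delta)$, it follows that

$$G_D(V_D>\min V_D+u)\le\delta.$$

By (9), the posterior gives mass at least $1-\delta$ to the Euclidean ball of radius $\sqrt{2u/T}$ around $\hat\theta_D$. For adjacent datasets, the union of the two balls has $d$-diameter at most $4\sqrt{u/T}+2\beta/T$. Lemma 15 completes the proof. $\square$

*Proof of Proposition 14.* The privacy statement follows from Theorem 13. Suppose that all frequencies are at least $\gamma$, and let $\hat p$ be the maximum likelihood fit. Its entries are bounded away from zero, uniformly in $D$.

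For any $p$ in the model, choose $\tilde p\ge\sqrt{p\hat p}$ in the model. Since all entries are at most one,

$$\sum_x\log\frac{\tilde p(x)}{\sqrt{p(x)\hat p(x)}}\ge1-\sum_x\sqrt{p(x)\hat p(x)}=\frac12\big|\sqrt p-\sqrt{\hat p}\big|^2.$$

Each logarithm on the left is non-negative, and $R_D(\tilde p)\ge R_D(\hat p)$. Therefore

$$R_D(p)-R_D(\hat p)\ge\gamma\big|\sqrt p-\sqrt{\hat p}\big|^2.\tag{10}$$

Both $\nu$ and $\pi_T$ give mass at least $e^{-O(T)}$ to the ball of radius $1/n$ around the loss vector of $\hat p$. Hence, for a large constant $C'$, both posteriors give mass at least $1-1/n$ to

$$A=\{R_D\le R_D(\hat p)+C'T/n\}.$$

By (10), the loss vectors in $A$ lie within $O(n^{-3/8})$ of $-\log\hat p$. The log density ratio of the two posteriors is $-T|\ell_\theta|^2$ plus a constant, so it varies by $O(n^{-1/8})$ on $A$. Their total variation distance is therefore $O(n^{-1/8})$. $\square$
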